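# Constantly Many Rounds of the 2-Dimensional Weisfeiler–Lehman Test Distinguish Planarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kriege, Morris, Rey and Sohler proved that the $k$-disc kernel distinguishes connectivity, triangle-freeness and planarity of bounded-degree graphs, while the 1-dimensional Weisfeiler–Lehman kernel distinguishes none of them. The $k$-disc kernel records the full isomorphism type of every neighborhood. We show that strictly less information suffices: a local 2-dimensional Weisfeiler–Lehman test distinguishes all three properties in a number of rounds independent of the graph size. The dimension is optimal. As a consequence, finitely many homomorphism densities of graphs of treewidth at most two separate planar graphs from graphs that are far from planar. The main step is to prove that the 2-dimensional test recognizes the planarity of infinite recurrent graphs.

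## 1 Introduction

In the framework of Kriege *et al.* [2018], a graph kernel *distinguishes* a property if graphs with the property and graphs far from it are separated by an angle that does not shrink with their size. Their main result, Theorem 5.4, establishes this for the $k$-disc kernel and three properties, of which planarity is the hardest. This kernel uses everything that can be seen within distance $k$ of a vertex. It is natural to ask how much of that information is needed, and their conclusion names higher-dimensional Weisfeiler–Lehman (WL) tests as candidates.

We determine the least dimension that works with constantly many rounds. It is two, where 2-WL denotes the test that colors pairs of vertices.

García *et al.* [2026] recently proved that 2-WL, run until it stabilizes, identifies every finite planar graph. Their theorem concerns graphs whose final colorings agree exactly. We must compare graphs whose colorings agree only approximately and only for a few rounds, such as a large grid and a large torus. In the limit, this leads to infinite graphs with possibly only one vertex color, which cannot be cut into finite pieces at small cost along color classes. Most of this paper treats such graphs.

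### 1.1 Related Work

Disc frequencies separate planar graphs from graphs far from planar by Benjamini *et al.* [2010]. Newman and Sohler [2013] extended this to all properties of hyperfinite graphs, and Kumar *et al.* [2021] gave polynomial-time partition oracles. These methods inspect neighborhoods explicitly, which a WL test cannot do.

Kiefer *et al.* [2019] proved that 3-WL identifies finite planar graphs, and Grohe and Kiefer [2021] achieved logarithmically many rounds in some fixed dimension. We use the theorem of García *et al.* [2026] as a black box for finite pieces. Local higher-dimensional WL kernels appear in [Morris *et al.*, 2017].

Several of our tools have predecessors. The removal of small fragments follows the strategy of Kiefer *et al.* [2019] and Kiefer and Neuen [2022]. Obtaining a $K_{3,3}$ minor from a sign pattern goes back to Tutte [1963] and van der Holst [1995]. Bou-Rabee *et al.* [2023] study harmonic functions that are small on much of a periodic planar graph, and Li *et al.* [2023] use geometric representations of 2-WL colorings.

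### 1.2 Our Contribution

- The local 2-WL kernel distinguishes connectivity, triangle-freeness and planarity (Theorem 5.1). Its features are a strict coarsening of disc types, so this strengthens Theorem 5.4 of Kriege *et al.* Their Theorem 4.2 rules out dimension one.
- A connected graph that is 2-WL equivalent to a recurrent planar graph of bounded degree is planar (Theorem 4.8).
- Homomorphism densities of connected graphs of treewidth at most two suffice to test planarity (Corollary 5.2).

For planarity, the number of rounds comes from compactness, and we give no explicit bound on it.

| Property | WL subtree | Local 2-WL (this paper) | $k$-disc |
|---|---|---|---|
| Connectivity | ✗ | ✓ | ✓ |
| Triangle-freeness | ✗ | ✓ | ✓ |
| Planarity | ✗ | ✓ | ✓ |

Table 1: Distinguishable properties. The outer columns are from [Kriege *et al.*, 2018].

## 2 Preliminaries

All graphs have bounded degree. In Sections 3 and 4 they may be countably infinite. Such a graph is planar if its finite subgraphs are, and it then has a plane drawing. An infinite connected graph has *one end* if deleting finitely many vertices always leaves exactly one infinite component.

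We write $A$ for the adjacency matrix, $N(U)$ for the set of vertices outside $U$ with a neighbor in $U$, and $B_k(x)$ for the ball of radius $k$ around $x$. The *$k$-disc* of $x$ is the graph induced by this ball, rooted at $x$.

### 2.1 Definitions from Property Testing

Fix a degree bound $d\ge2$. An $n$-vertex graph is *$\varepsilon$-far* from a property if more than $\varepsilon dn$ edge modifications are needed to obtain a graph of maximum degree at most $d$ with the property. Let $\hat\kappa$ be the cosine normalization of a kernel $\kappa$. For given $\varepsilon$ and $d$, the kernel *distinguishes* the property if there is $\delta>0$, independent of $n$, such that $\hat\kappa(G,H)\le1-\delta$ for all $n$-vertex graphs $G$ with the property and $H$ that are $\varepsilon$-far from it.

### 2.2 Graph Kernels

The *local 2-WL colors* satisfy $c_i(x,y)=\bot$ exactly when $\operatorname{dist}(x,y)>2^i$. For the other pairs, $c_0(x,y)$ records whether $x,y$ are equal or adjacent, and

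$$c_{i+1}(x,y)=\Big(c_i(x,y),\ \{\!\{(c_i(x,z),c_i(z,y)) : z\in B_{2^i}(x)\cap B_{2^i}(y)\}\!\}\Big).$$

Let $\mathrm{freq}_h(G)$ be the distribution of $c_h(x,x)$ for a uniformly random vertex $x$. The *local 2-WL kernel* is

$$\kappa_h(G,H)=\langle\mathrm{freq}_h(G),\mathrm{freq}_h(H)\rangle .$$

For fixed $d$ and $h$, it has finite dimension and is computable in linear time.

By induction, $c_h(x,x)$ is a function of the $2^h$-disc of $x$. In the other direction, no number of rounds determines even the 1-disc. The Shrikhande graph and the $4\times4$ rook's graph have the same colors for all $h$, but different 1-discs.

### 2.3 Recurrent Graphs

We use the following standard facts [Lyons and Peres, 2016]. The *energy* of a function $\varphi$ is $\sum_{xy\in E}(\varphi(x)-\varphi(y))^2$. A connected graph is *recurrent* if and only if, for every vertex $x$, there are finitely supported functions $\varphi:V\to[0,1]$ with $\varphi(x)=1$ and arbitrarily small energy. Recurrence passes to connected subgraphs and to roughly isometric graphs.

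On a recurrent graph, positive harmonic functions are constant. The unit current from $a$ to $b$ is unique, has bounded voltage of finite energy, and is at most 1 on each edge. If $R$ denotes effective resistance, its voltage drop from $y$ to $z$ is

$$\tfrac12\big(R(a,z)-R(a,y)\big)-\tfrac12\big(R(b,z)-R(b,y)\big).\tag{1}$$

An infinite graph with $|N(U)|=\Omega(|U|^{2/3})$ for all finite $U$ is not recurrent [Thomassen, 1992].

Finally, root finite planar graphs of maximum degree at most $d$ at uniformly random vertices. If their $k$-disc distributions converge for every $k$, the limiting random rooted graph is almost surely recurrent [Benjamini and Schramm, 2001].

## 3 Coherent Colorings

**Definition 3.1.** A *coherent coloring* of a family of graphs gives a color $c(x,y)$ to each ordered pair of vertices of the same graph, such that:

1. $c(x,y)$ determines $c(y,x)$ and whether $x,y$ are equal or adjacent;
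2. every set $N_r(x)=\{y:c(x,y)=r\}$ is finite;
3. for all colors $r,s$, the number of $z$ with $c(x,z)=r$ and $c(z,y)=s$ depends only on $c(x,y)$.

Two graphs are *equivalent* if they share a color in some coherent coloring. A *fiber* is the set of vertices with a given value of $c(x,x)$.

We call a quantity *determined* if it depends only on the colors of the pairs among the vertices involved. By condition 3, equivalent graphs have the same colored triples. Walk counts, distances and random walk transition probabilities are determined. Splitting walks at their visits to a finite set $S$ shows the same for walks whose interior avoids $S$, with $S$ included among the vertices involved. In particular, recurrence is preserved by equivalence, and effective resistances in recurrent graphs are determined.

If a connected graph has finitely many fibers, every vertex is within bounded distance of every fiber.

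**Lemma 3.2.** *Let $G,H$ be connected, and suppose that $c_i(o,o)=c_i(o',o')$ for all $i$, where $o\in V(G)$ and $o'\in V(H)$. Then $c=(c_i)_{i\ge0}$ is a coherent coloring that makes $G$ and $H$ equivalent.*

*Proof.* Conditions 1 and 2 are immediate. Fix colors $r=(r_i)$ and $s=(s_i)$. For large $i$, the set of $z$ with $c_i(x,z)=r_i$ and $c_i(z,y)=s_i$ is finite, and its size is recorded in $c_{i+1}(x,y)$. These sets decrease to the set in condition 3. □

For finite graphs, equivalence is indistinguishability by 2-WL. We can therefore state the known finite result as follows.

**Theorem 3.3** [García *et al.*, 2026, Theorem 1.1]**.** *A finite graph that is equivalent to a finite planar graph is isomorphic to it.*

Call an infinite graph *reduced* if $|N(U)|\ge3$ for every finite nonempty $U$.

This property is preserved by equivalence. Indeed, for $|S|\le2$ and $x\notin S$, closed walk counts determine the spectral measure of $G-S$ at $x$. Its support is finite exactly when the component of $x$ is finite. In that case, the size of the support bounds the eccentricity of $x$ in the component, and the maximum of the support is the spectral radius of the component.

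**Lemma 3.4.** *Let $G,H$ be equivalent infinite connected graphs with finitely many fibers, where $G$ is planar, recurrent and not reduced. Then either $H$ is planar, or there are equivalent connected graphs $G_0,H_0$ with fewer fibers such that $G_0$ is planar and recurrent, and planarity of $H_0$ implies planarity of $H$.*

*Proof.* We first find a nonempty union $Y$ of fibers such that every component $C$ of $G[Y]$ has bounded size and $|N(C)|\le2$.

Let $q\in\{1,2\}$ be the minimum of $|N(U)|$ over finite nonempty $U$. Suppose that $q=2$ and that there are vertices of degree two. If all vertices have degree two, $H$ is planar. Otherwise let $Y$ consist of these vertices.

In the remaining cases, call a finite connected set with $q$ neighbors a *fragment*. By the spectral observation, every vertex is within bounded distance of a fragment of bounded size. A large fragment contains a large ball, and hence contains a smaller fragment. Thus some fragments have minimum spectral radius. Their union $Y$ is a union of fibers. They have bounded size, and each of their nonempty proper subsets has more than $q$ neighbors.

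Let $C\ne C'$ be two such fragments. If they intersect, submodularity gives $|N(C\cup C')|\le2q-(q+1)<q$, which is impossible. If they are disjoint and adjacent, then $|N(C\cup C')|\ge q$ forces $q=2$, $N(C)\cap C'=\{s\}$ and $N(C')\cap C=\{t\}$. The only neighbor of $s$ in $C$ is then $t$, so $C\setminus\{t\}$ has at most two neighbors and is empty. This gives $t$ degree two, which was excluded. Hence these fragments are the components of $G[Y]$.

In both graphs, delete $Y$, and for each component of $Y$ with two neighbors, join these by an edge. The new adjacency relation is determined, so the resulting connected graphs $G_0,H_0$ are equivalent. Moreover, $G_0$ is a minor of $G$ and is roughly isometric to it.

It remains to restore the components. Let $C'$ be a component of $H[Y]$, and let $C$ be a component of $G[Y]$ sharing a vertex color with it. For $s\in N(C)$, put $\tau(s)=\{\!\{c(s,w):w\in C\}\!\}$. On $T=C\cup N(C)$, append $\tau(y)$ to the color of every pair $(y,z)\in N(C)^2$. Do the same on $T'=C'\cup N(C')$.

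This coloring is coherent. For $w\in C$, the color $c(w,z)$ tells whether $z$ lies in $C$, in $N(C)$, or elsewhere, and $c(s,w)$ determines $\tau(s)$. This gives condition 3 for pairs meeting $C$. If $N(C)=\{s,\bar s\}$, then $c(s,w)$ also determines $c(\bar s,w)$ and $c(s,\bar s)$. So $\tau(s)$ determines $\tau(\bar s)$ and all counts for pairs in $N(C)^2$.

By Theorem 3.3, $H[T']$ is planar. Suppose that $N(C)=\{a,b\}$, and name $N(C')=\{a',b'\}$ so that the new colors of $(a,b)$ and $(a',b')$ agree. Count the $a$–$b$ walks whose interior avoids $\{a,b\}$, and subtract those through $C$. The result is the same for $a',b'$. Thus $a,b$ are joined by a path avoiding $C$ exactly when $a',b'$ are joined by a path avoiding $C'$.

If they are, $G[T]+ab$ is planar, and Theorem 3.3 shows that $H[T']+a'b'$ is planar. If they are not, $a'b'$ is a bridge of $H_0$ that arises from $C'$ alone. Gluing planar graphs at vertices or along edges preserves planarity, as does replacing bridges by planar graphs. So $H$ is planar if $H_0$ is. □

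## 4 Recurrent Planar Graphs

Until Theorem 4.8, $G$ and $H$ are equivalent infinite connected graphs with finitely many fibers and maximum degree at most $d$, and $G$ is planar, recurrent and reduced.

A *model* is a connected planar graph with the same colors as $G$, colored coherently with $G$. Every model is infinite, recurrent, reduced and equivalent to $H$. There are finitely many colors at each distance, so any sequence of rooted models has a subsequence whose colored balls stabilize. The limit is again a model.

### 4.1 Sign Patterns

Call a function $f$ *two-sided* if $\{f>0\}$ and $\{f<0\}$ are nonempty and connected, and every zero of $f$ with a nonzero neighbor has neighbors of both signs.

**Lemma 4.1.** *In a graph of maximum degree at most $d$, let $\mu$ be a function whose positive and negative supports are each a vertex or an edge. Suppose that $f=(2dI-A)^{-1}\mu$ takes both signs. Then $f$ is two-sided, and for every $\tau\ge0$ the sets $\{f>\tau\}$ and $\{f<-\tau\}$ are connected or empty.*

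*Proof.* The function $f$ is bounded. If $\mu\le0$ on a component $K$ of $\{f>\tau\}$, then $2d\sup_K f\le d\sup_Kf$, a contradiction. So every component meets the positive support of $\mu$, and there is at most one. The negative side is symmetric.

Let $f(w)=0$. The values at the neighbors of $w$ sum to $-\mu(w)$, which settles the case $\mu(w)=0$. If $\mu(w)>0$, then $w$ has a negative neighbor, and the other vertex in the positive support of $\mu$ must be a positive neighbor. The case $\mu(w)<0$ is symmetric. □

**Lemma 4.2.** *In a 3-connected planar graph, every zero of a two-sided function has neighbors of both signs.*

*Proof.* Otherwise $f$ vanishes at some vertex $u$ and all its neighbors. Take three internally disjoint paths from $u$ to a nonzero vertex, and stop each just before its first nonzero vertex. The three endpoints have neighbors of both signs. Together with $u$, $\{f>0\}$ and $\{f<0\}$, they give a $K_{3,3}$ minor. □

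### 4.2 One End

In this case we show that a single suitable vertex assigns different colors to all vertices of a given ball.

**Proposition 4.3.** *If every model has one end, then $H$ is planar.*

*Proof.* All models are 3-connected, since they are reduced and have one end. We claim that for all $x$ and $k$ there is $v\in V(G)$ such that $c(v,\cdot)$ is injective on $B_{k+1}(x)$.

The claim suffices. Given $x'\in V(H)$, choose $x$ in the same fiber, $v$ as in the claim, and $v'$ with $c(v',x')=c(v,x)$. Label the graphs by $c(v,\cdot)$ and $c(v',\cdot)$. By coherence, $B_{k+1}(x)$ and $B_{k+1}(x')$ have the same labels at each distance, and equally labeled vertices have equally labeled neighborhoods. So the $k$-discs of $x$ and $x'$ are isomorphic.

Suppose that the claim fails for $x$ and $k$. For distinct $y,z\in B_{k+1}(x)$, let

$$f_{yz}=(2dI-A)^{-1}(\mathbf 1_y-\mathbf 1_z).$$

Each row of $(2dI-A)^{-1}$ has its strict maximum on the diagonal, so $f_{yz}$ takes both signs. If $c(v,y)=c(v,z)$, then $f_{yz}(v)=0$. Hence finitely many zero sets cover $G$.

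For one of these functions $f$, there is a constant $C$ such that arbitrarily large balls lie within distance $C$ of its zero set. This is the pigeonhole argument of Brown [1971]: otherwise, for each zero set, every large ball would contain a large ball that misses it, and iterating would leave a vertex uncovered.

Let $m(u)$ be the maximum of $|f|$ on $B_1(u)$. It is positive by Lemmas 4.1 and 4.2.

*Step 1: there is an integer $K\ge2$ with $m(u')\le Km(u)$ for all adjacent $u,u'$.* Suppose that $m(u_n')/m(u_n)\to\infty$ for edges $u_nu_n'$. Then $u_n$ leaves every finite set. Pass to a subsequence along which $(G,u_n)$ converges to a rooted model, and $f/m(u_n')$ converges pointwise in $[-\infty,\infty]$.

The limit function is not identically zero, but it vanishes at the root and its neighbors. Since $2df=Af$ away from two vertices, every zero of the limit with a nonzero neighbor has neighbors of both signs. As in Lemma 4.2, we find a subdivided claw of zeros whose three leaves have neighbors of both signs.

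For large $n$, this finite configuration occurs in $G$. For a suitable $\tau>0$, the claw lies in $\{|f|<\tau\}$, and each leaf is adjacent to both $\{f>\tau\}$ and $\{f<-\tau\}$. These two sets are connected by Lemma 4.1, so $G$ has a $K_{3,3}$ minor, a contradiction.

*Step 2: a limit with dense zeros.* Wherever $2df=Af$, a nonzero vertex has a neighbor of the same sign and at least twice the absolute value. Consequently, away from the two exceptional vertices, the maximum defining $m(u)$ is attained at a neighbor $u'$, and $m(u')\ge2m(u)$.

Choose longer and longer paths along which $m$ at least doubles in each step. Place them deep inside the large balls found above, and far from the two exceptional vertices. Root $G$ at their midpoints $u_n$, divide $f$ by $m(u_n)$, and pass to a limit. By Step 1 the limit function is finite.

Keeping the names $f$ and $m$, we obtain a model in which $2df=Af$ everywhere, Step 1 holds, and every vertex is within distance $C$ of a zero. The root has $m=1$ and lies on a bi-infinite path along which $m$ at least doubles in each step.

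*Step 3: a forbidden minor.* Let $L$ be the component of $\{m\le1\}$ containing the root. Both $L$ and its complement are infinite. Since the model has one end, $N(L)$ is infinite. Fix $T$ with $2^T\ge dK^C$, and fix a number $\tau>K^{T+C+2}$ that is not a value of $|f|$.

Let $p\in N(L)$, so that $1<m(p)\le K$. From $p$, take $T$ steps that at least double $m$, and then at most $C$ steps to a zero $z$. Throughout, $1<m<\tau$, and $m(z)>d$. The values at the neighbors of $z$ sum to zero, so one exceeds $1$ and another is below $-1$. From each of these two neighbors, keep the sign and at least double $|f|$, stopping just before $|f|$ exceeds $\tau$.

The visited vertices form a connected set $U_p$ of diameter bounded independently of $p$. It avoids $L$, lies in $\{|f|<\tau\}$, and is adjacent to each of $L$, $\{f>\tau\}$ and $\{f<-\tau\}$.

Choose three disjoint sets $U_p$ and a finite connected subset of $L$ adjacent to all three. For large $n$, this configuration occurs in $G$ with threshold $\tau m(u_n)$. By Lemma 4.1 it gives a $K_{3,3}$ minor. This proves the claim. □

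### 4.3 Several Ends

The next proof adapts arguments for transitive graphs due to Soardi and Woess [1990] and Coulhon and Saloff-Coste [1993].

**Lemma 4.4.** *If $G$ has more than one end, it lies within bounded distance of a bi-infinite geodesic.*

*Proof.* Put $k_{xy}=|N_{c(x,y)}(x)|$. We first show that $k_{yx}/k_{xy}$ is bounded. Given a triple $(x,y,z)$, let $n_x,n_y,n_z$ count the triples with the same colors that keep $x$, $y$ or $z$, respectively, in its position. Then $k_{yx}/k_{xy}=n_y/n_x$, and similarly for the other pairs. Hence $k_{yx}/k_{xy}=w(y)/w(x)$ for some positive function $w$.

Let $a_{YX}$ be the number of neighbors that a vertex of the fiber $Y$ has in the fiber $X$. The stationary distribution of the random walk on the fibers, divided by the degree, is a positive function $\varphi$ with $\sum_Y\varphi(Y)a_{YX}=\deg(X)\varphi(X)$. For $x\in X$,

$$\sum_{y\sim x}w(y)\varphi(y)=w(x)\sum_Ya_{YX}\varphi(Y)=\deg(x)\,w(x)\varphi(x).$$

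So $w\varphi$ is positive and harmonic, hence constant, and the ratio is bounded.

Let $\beta(n)$ be the largest size of a ball of radius $n$. All such balls have size $\Theta(\beta(n))$. For $z\in B_n(y)$, consider the fraction of $y$–$z$ geodesics that pass through $t$, and let $F(y,t)$ be the sum of these fractions over $z$. It is determined, and $\sum_tF(y,t)\le(n+1)\beta(n)$. Since the ratio above is bounded and there are finitely many fibers, also $\sum_yF(y,t)=O(n\beta(n))$. Thus, for every finite set $S$,

$$\#\{(y,z):\operatorname{dist}(y,z)\le n,\ \text{all $y$–$z$ paths meet }S\}=O(|S|\,n\,\beta(n)).\tag{2}$$

Fix $S$ such that $G-S$ has two infinite components. Each contains a ball of radius $n$ centered at distance $n+1$ from $S$. So (2) gives $\beta(n)^2=O(n\beta(5n))$.

If $\beta(n)/n$ were unbounded, iterating this inequality would give $\beta(n)\ge n^3$ for all large $n$. For any finite $U$, choose $n=O(|U|^{1/3})$ such that all balls of radius $n$ have at least $2|U|$ vertices. Then (2) with $S=N(U)$ gives $|N(U)|=\Omega(|U|^{2/3})$, contradicting recurrence. Hence $\beta(n)=O(n)$.

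A graph with several ends has a bi-infinite geodesic $\gamma$. Suppose that the distance to $\gamma$ is unbounded. The *defect* of a triple is the sum of its two smaller distances minus the largest. Let $z$ have distance $12\ell$ from $\gamma$, with nearest point $\gamma(t)$. The defects of

$$(z,\gamma(t),\gamma(t+12\ell))\quad\text{and}\quad(z,\gamma(t-12\ell),\gamma(t+12\ell))$$

sum to at least $12\ell$. So some triple has diameter at most $24\ell$ and defect at least $6\ell$. By coherence, such a triple occurs within bounded distance of every vertex.

A triple of vertices at distance less than $\ell$ from $\gamma$ has defect less than $6\ell$. Therefore, for all large $\ell$, every ball of radius $25\ell$ centered on $\gamma$ contains a vertex at distance exactly $\ell$ from $\gamma$. These vertices have density $\Omega(1/\ell)$ along $\gamma$. Since $\sum1/\ell$ diverges, this contradicts $\beta(n)=O(n)$. □

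**Lemma 4.5.** *If $G$ has more than one end, there is a real function $\Phi$ on $V(G)\sqcup V(H)$ such that $|\Phi(y)-\Phi(z)|$ is determined for $y,z$ in the same graph. On $G$, it tends to $-\infty$ and $+\infty$ at the two ends, its level sets have bounded size, and $\Phi-t$ is two-sided for every real $t$.*

*Proof.* Assign each vertex of $G$ to a nearest point of the geodesic $\gamma$ from Lemma 4.4. Splitting $\gamma$ at position $t$ defines an edge cut $E_t$ of bounded size and diameter. Let $\Phi$ be a subsequential limit of the voltages of the unit currents from $\gamma(n)$ to $\gamma(-n)$, normalized at $\gamma(0)$. It is harmonic and Lipschitz, with unit current across every $E_t$.

The energy between $E_t$ and $E_{t'}$ grows at least linearly in $t'-t$. By Green's identity it equals $\Phi(\gamma(t'))-\Phi(\gamma(t))+O(1)$. This gives the limits at the ends and the bound on level sets. By the maximum principle, every component of $\{\Phi>t\}$ is infinite, and so contains all vertices far out in the positive end. The same applies to $\{\Phi<t\}$ and the negative end. With harmonicity, this shows that $\Phi-t$ is two-sided.

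Fix $y,z$, and let $\psi(u)=R(u,z)-R(u,y)$. By (1), $\psi/2$ is a voltage for the unit current from $y$ to $z$. Its energy is finite, so its oscillation on $E_t$ tends to zero as $|t|\to\infty$. The maximum principle between two cuts then shows that $\psi$ converges at each end. Using (1) again,

$$|\Phi(y)-\Phi(z)|=\tfrac12\Big(\limsup_{u\to\infty}\psi(u)-\liminf_{u\to\infty}\psi(u)\Big).$$

The multiset of values of $\psi$ is determined, and hence so is this number. Call it $\rho(y,z)$.

On $H$, the same function $\rho$ of the colors is an unbounded pseudometric in which all triples are collinear. Fix $x'$, choose $a_n$ with $\rho(a_n,x')\to\infty$, and let $\Phi$ be a subsequential limit of $\rho(a_n,\cdot)-\rho(a_n,x')$. Collinearity gives $|\Phi(y)-\Phi(z)|=\rho(y,z)$. □

**Proposition 4.6.** *If $G$ has more than one end and is 3-connected, then $H\cong G$.*

*Proof. Step 1: ordered classes.* Fix $v\in V(G)$, let $D=\{\Phi>\Phi(v)\}$, and partition $D$ into classes by $c(v,\cdot)$. For $y\in D$, the colors on $(v,y,z)$ tell whether $z\in D$. Hence vertices in one class have equally many neighbors in each class, and equally many outside $D$.

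By Lemma 4.2, $V(G)\setminus(D\cup\{v\})$ is connected, and $v$ has neighbors both in it and in $D$. Contract this set to a vertex $a$, keeping one edge $av$ and all edges $e_1,\dots,e_p$ from $a$ to $D$. Number the latter in their order around $a$ in a plane drawing, starting after $av$. Let $w_i\in D$ be the endpoint of $e_i$.

Let $\mu$ be as in Lemma 4.1 on $G[D]$, with sum zero on each class, and put $f=(2dI-A_D)^{-1}\mu$. Then $f$ also sums to zero on each class. In particular, $f$ is two-sided, it sums to zero on the neighbors of $v$ in $D$, and $\sum_if(w_i)=0$. We claim that

$$\sum_i i\,f(w_i)\ne0.\tag{3}$$

If all $f(w_i)$ vanished, extending $f$ by zero would solve $(2dI-A)f=\mu$ on $G$, contradicting Lemmas 4.1 and 4.2.

Suppose next that $i<j<k$ and $f(w_i),f(w_k)>0>f(w_j)$. The edges $e_i,e_k$ and a path in $\{f>0\}$ form a closed curve separating $v$ from $w_j$, and hence from all of $\{f<0\}$. The values at the neighbors of $v$ in $D$ are therefore nonnegative, and so are zero. A zero on the side of $v$ has no negative neighbor in $D$, so all its neighbors in $D$ are zeros on that side. As $D$ is connected, this gives $f=0$, a contradiction.

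The opposite sign pattern is excluded likewise. So the sequence $f(w_i)$ has sum zero and exactly one sign change, which proves (3).

Define $\omega(y)=\sum_i i\,(2dI-A_D)^{-1}_{w_iy}$. By (3), $\omega$ is injective on every class, and we order each class by $\omega$. These orders have two properties.

- **(a)** Disjoint edges $yy'$ and $zz'$ from one class to another satisfy $y<z$ if and only if $y'<z'$. To see this, apply (3) to $(1-t)(\mathbf 1_y-\mathbf 1_z)+t(\mathbf 1_{y'}-\mathbf 1_{z'})$ for all $t\in[0,1]$.
- **(b)** An edge $yy'$ inside a class joins consecutive vertices. Here apply (3) to $(1-t)\mathbf 1_y+t\mathbf 1_{y'}-\mathbf 1_z$ for every other $z$ in the class.

*Step 2: a common partition.* Fix $x\in V(G)$ and $x'\in V(H)$ in the same fiber. Choose $v_n$ with $\Phi(v_n)\to-\infty$, and $v_n'$ with $c(v_n',x')=c(v_n,x)$. Label the graphs by $c(v_n,\cdot)$ and $c(v'_n,\cdot)$. Pass to a subsequence along which equality of labels, and the order, stabilize for every pair of vertices.

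We obtain a partition of $V(G)\sqcup V(H)$ in which $|N_r(y)\cap L|$ depends only on the color $r$, the class $L$, and the class of $y$. It follows that every class has equally many vertices in $G$ and in $H$. Call this number its size. In $G$, classes lie in level sets of $\Phi$, so their sizes are bounded, and (a) and (b) hold.

*Step 3: sizes are at most two.* Consider adjacent classes $y_1<\dots<y_s$ and $z_1<\dots<z_t$ of $G$, with $s\ge t$. The bipartite graph between them has constant degrees $\alpha\le\beta$ on its two sides. By (a), its edges form a chain whose $j$-th member joins $y_{\lceil j/\alpha\rceil}$ to $z_{\lceil j/\beta\rceil}$. If $\alpha\ge2$, the first two edges would coincide. So $\alpha=1$, and $y_j$ is adjacent exactly to $z_{\lceil j/\beta\rceil}$, where $\beta=s/t$. By (b) and regularity, a class spans either no edges or the matching $y_1y_2,y_3y_4,\dots$.

Suppose that the largest size is $s\ge3$. Take a component of the adjacency graph on classes of size $s$, and let $K_i$ consist of the $i$-th vertices of its classes. Each $K_i$ is connected. Every vertex of $S=N(K_1\cup K_2)$ lies in a smaller class and is adjacent to both $K_1$ and $K_2$. By 3-connectivity, the component of $G-S$ containing $K_3$ has at least three neighbors in $S$. This gives a $K_{3,3}$ minor. Hence all sizes are at most two.

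*Step 4: the isomorphism.* Number the vertices of each class in $H$ arbitrarily. In both graphs, adjacent classes of size two are joined by a perfect matching. Give it sign $+1$ if it respects the numbering and $-1$ otherwise. In $G$, all signs are positive.

For a class $\{y,y^*\}$, the number $(A+I)^\ell_{yy}-(A+I)^\ell_{yy^*}$ is the signed count of closed walks of length $\ell$ at that class. Here walks use only classes of size two, and each class spanning no edge carries a positive loop. This number is determined, so it is the same in $G$ and $H$. Thus all these closed walks in $H$ are positive, and we can renumber so that all signs are positive. The bijection preserving classes and numbers is then an isomorphism. □

**Proposition 4.7.** *If $G$ has more than one end and is not 3-connected, then $H$ is planar.*

*Proof. Step 1: layers.* Put $\pi_y(r)=\sum_{z\in N_r(y)}(\Phi(z)-\Phi(y))$. The *label* of $y$ is $(c(y,y),\Phi(y),\pi_y)$, and a *layer* consists of the vertices of one graph with a given label. An isometry $t\mapsto\pm t+b$ of $\mathbb R$ acts on labels by transforming $\Phi(y)$ and multiplying $\pi_y$ by $\pm1$. We need two facts.

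- **(L1)** The colors on a triple determine its three labels up to a common isometry.
- **(L2)** If an isometry $g$ maps the label of $y$ to that of $y'$, then it maps the multiset of labels on $N_r(y)$ to the multiset of labels on $N_r(y')$.

For (L1), products of two differences of $\Phi$ within a triple are determined by polarization. Summing over $N_r(y)$ shows that $\pi_y(r)(\Phi(z)-\Phi(y))$ is determined. Summing again shows the same for $\pi_y(r)\pi_z(s)$. So all pairwise products of the differences of $\Phi$ and the values of $\pi$ on a triple are determined. This fixes those numbers up to one common sign.

If $\pi_y\ne0$, then (L2) follows from (L1). If $\pi_y=0$, then $N_r(y)$ has at most two labels, related by reflection at $\Phi(y)$. Both $\sum_{z\in N_r(y)}(\Phi(z)-\Phi(y))$ and $\sum_{z\in N_r(y)}\pi_z(s)$ are linear combinations of values of $\pi_y$, and so vanish. Hence the multiset of labels is invariant under this reflection, and (L2) follows.

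Apply an isometry to $\Phi$ on $H$ so that the two graphs share a label. By (L2), they then have the same labels, layer sizes and numbers of neighbors between layers.

Let $\Gamma$ be the group of isometries preserving the set of labels that occur. By (L2), it contains every isometry that maps one such label to another, and it preserves layer sizes and numbers of neighbors. In particular, $\Gamma$ contains the reflection at $\Phi(y)$ whenever $\pi_y=0$. It also contains a nontrivial translation, because there are finitely many fibers and each determines $\pi_y$ up to sign.

*Step 2: an invariant chain of cuts.* A *cut* now means a vertex set separating the two ends. As $G$ is reduced but not 3-connected, it has a cut of size at most two.

Some minimum cut is a union of layers. To see this, take a maximum flow with unit vertex capacities between $\{\Phi<-n\}$ and $\{\Phi>n\}$, for large $n$. Average it over the edges between each pair of layers. The result is again a maximum flow, and reachability in its residual network is constant on layers. It therefore defines a minimum cut that is a union of layers.

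This cut has size two. Otherwise two of its translates would enclose a finite nonempty set with at most two neighbors.

Among the two-vertex cuts that are unions of layers, let $\mathcal S$ consist of those whose vertices have minimum distance. By (L2), this family is $\Gamma$-invariant. Each $S\in\mathcal S$ leaves exactly two components, $S^-$ and $S^+$, containing the negative and positive end. Both are unions of layers and are adjacent to both vertices of $S$.

The sets $S^-$ are nested. Otherwise there are $S=\{a,b\}$ and $T=\{a',b'\}$ in $\mathcal S$ with $a'\in S^-$, $b'\in S^+$, $a\in T^-$ and $b\in T^+$. Each of these four vertices is then a layer, and $\{a,a'\}$ and $\{b,b'\}$ are cuts. A shortest $a$–$b$ path passes through $a'$ or $b'$, contradicting the minimality of the distance.

Thus $\mathcal S=(S_i)_{i\in\mathbb Z}$ is a chain. The finite sets $W_i=V(G)\setminus(S_i^-\cup S_{i+1}^+)$ form a path decomposition of $G$, and the corresponding unions of layers form one of $H$. The *torso* of $W_i$ is its induced graph with edges added on $S_i$ and on $S_{i+1}$. Torsos of $G$ are minors of $G$, and $H$ is a subgraph of its torsos glued along edges. By Theorem 3.3, it suffices to show that corresponding torsos are equivalent.

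*Step 3: equivalence of torsos.* Let $\Gamma_i$ be the stabilizer of $\{S_i,S_{i+1}\}$ in $\Gamma$. In both torsos, color a pair $(y,z)$ by $c(y,z)$ together with the $\Gamma_i$-orbit of its pair of labels. This determines adjacency in the torso. We check condition 3 of Definition 3.1.

If every isometry fixing the labels of $y$ and $z$ belongs to $\Gamma_i$, the condition follows from (L1). Otherwise both labels are fixed by a reflection in $\Gamma\setminus\Gamma_i$. This reflection maps $W_i$ to another part, so $y$ and $z$ both lie in $S_i$ or both lie in $S_{i+1}$.

For $y=z$, use (L2). For $y\ne z$, the set $\{y,z\}$ is a union of layers. By (L2) applied at a third vertex $w$, the label of $w$ and $c(w,y)$ determine $c(w,z)$. The required counts then follow from (L2) applied at $y$. □

We can now remove the standing assumptions.

**Theorem 4.8.** *Let $G$ and $H$ be equivalent connected graphs of bounded degree. If $G$ is planar and recurrent, then $H$ is planar.*

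*Proof.* It suffices to show that each ball of $H$ is planar. Restrict both graphs to the finitely many fibers meeting that ball. Keep the component containing its center, and a component in $G$ containing a vertex of the same color. Lying in a common component is determined, so these components are equivalent. We may therefore assume that there are finitely many fibers, and we use induction on their number.

If $G$ is finite, then so is $H$, and Theorem 3.3 applies. If $G$ is infinite and not reduced, use Lemma 3.4. If $G$ is reduced and every model has one end, use Proposition 4.3. Otherwise replace $G$ by a model with more than one end, and use Proposition 4.6 or 4.7. □

## 5 Properties Distinguishable by the Local 2-WL Kernel

**Theorem 5.1.** *For all $\varepsilon>0$ and $d\ge2$, the kernel $\kappa_h$ distinguishes*

1. *connectivity, for $h\ge2+\max\{0,\log_2(4/(\varepsilon d))\}$;*
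2. *triangle-freeness, for $h\ge2$;*
3. *planarity, for all $h\ge h_0(\varepsilon,d)$, where $h_0$ is independent of the graph size.*

*Proof.* Let $G$ have the property and let $H$ be $\varepsilon$-far from it, both on $n$ vertices. It suffices to bound $\|\mathrm{freq}_h(G)-\mathrm{freq}_h(H)\|_1$ from below independently of $n$. Indeed, distinct probability vectors have cosine less than 1, and the simplex of fixed dimension is compact. This distance is nondecreasing in $h$.

The first two parts adapt the arguments of Goldreich and Ron [2002] and Kriege *et al.* [2018].

1\. A graph with $t$ components can be connected by $2t$ modifications: delete a cycle edge in each component that has one, and link the components in a row. So $H$ has more than $\varepsilon dn/2$ components, and more than $\varepsilon dn/4$ of them have size at most $4/(\varepsilon d)$. Their vertices satisfy $|B_{2^{h-2}}(x)|=|B_{2^{h-1}}(x)|<n$. The color $c_h(x,x)$ records both ball sizes, and no vertex of $G$ satisfies this condition.

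2\. More than $\varepsilon n$ vertices of $H$ lie in triangles, and $c_2(x,x)$ records whether $x$ does.

3\. Suppose that the statement fails. Then for every $j$ there are a planar graph $G_j$ and a graph $H_j$ that is $\varepsilon$-far from planar with

$$\|\mathrm{freq}_j(G_j)-\mathrm{freq}_j(H_j)\|_1\le1/j.$$

Pass to a subsequence along which all disc distributions converge. Let $(G,o)$ and $(H,o')$ be the limiting random rooted connected graphs. The color sequences $(c_i(o,o))_i$ and $(c_i(o',o'))_i$ have the same law.

Almost surely, $G$ is planar and recurrent. Choose a $\sigma$-compact set of such rooted graphs that has probability one. Its image under the continuous map to color sequences is measurable and has probability one. By Lemma 3.2, $H$ is almost surely equivalent to a recurrent planar graph. Hence $H$ is almost surely recurrent and, by Theorem 4.8, planar.

Let $\eta=\varepsilon/4$. Call $x$ *good* if some function $\varphi:V\to[0,1]$ supported in $B_k(x)$ has $\varphi(x)=1$ and energy less than $\eta^2/(2d)$. This depends only on the $(k+1)$-disc of $x$. Choose $k$ so that $o'$ is good with probability greater than $1-\eta$, and let $s$ bound the size of a ball of radius $k$. For large $j$, with $n=|V(H_j)|$, at most $\eta n$ vertices of $H_j$ are not good, and at most $\eta n$ have a nonplanar $s$-disc.

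In $H_j$, repeatedly cut off a nonempty set $U$ of at most $s$ vertices that has fewer than $\eta|U|$ edges to the other remaining vertices. This deletes at most $\eta n$ edges. Suppose that a good vertex remains when the process stops, and restrict its function $\varphi$ to the remaining graph. Summing over the level sets of $\varphi^2$ and applying Cauchy–Schwarz gives

$$\eta\sum_u\varphi(u)^2\le\sum_{uv\in E}|\varphi(u)^2-\varphi(v)^2|<\Big(\frac{\eta^2}{2d}\Big)^{1/2}\Big(2d\sum_u\varphi(u)^2\Big)^{1/2}.$$

This is impossible, since $\sum_u\varphi(u)^2\ge1$. So at most $\eta n$ vertices remain.

Delete all edges at the remaining vertices and at vertices with a nonplanar $s$-disc. Every component is now planar. In total, at most $3\eta dn<\varepsilon dn$ edges were deleted, contradicting the choice of $H_j$. □

The following consequence uses a local form of the correspondence between WL colors and homomorphism counts [Dvořák, 2010; Dell *et al.*, 2018].

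**Corollary 5.2.** *For all $\varepsilon$ and $d$, there are $\eta>0$ and a finite set $\mathcal F$ of connected graphs of treewidth at most two with the following property. If $G$ is planar and $H$ is $\varepsilon$-far from planar, both with $n$ vertices and maximum degree at most $d$, then $|\hom(F,G)-\hom(F,H)|\ge\eta n$ for some $F\in\mathcal F$.*

*Proof.* Consider connected patterns with two, possibly equal, terminals lying in a common bag of a tree decomposition of width at most two. The linear span of their homomorphism matrices contains $I$ and $A$. It is closed under matrix products and entrywise products.

By induction, this span contains the indicator matrix $A_r$ of every color $r\ne\bot$, with coefficients independent of the graph. Indeed, a color of the next round corresponds to a nonzero vector of entries of the matrices $A_r$ and $A_rA_s$. These entries take finitely many values, so its indicator is a polynomial in them without constant term.

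Taking traces expresses each coordinate of $\mathrm{freq}_h(G)$ as a fixed linear combination of densities $\hom(F,G)/n$. Now apply the lower bound proved for Theorem 5.1. □

## 6 A Learning Algorithm

Since $\kappa_h$ has constant dimension, the covering argument of Kriege *et al.* [2018, Section 6] applies to it.

**Corollary 6.1.** *Consider any distribution on $n$-vertex graphs of maximum degree at most $d$ that are planar or $\varepsilon$-far from planar. With $m$ independent training examples, the 1-nearest neighbor classifier for $\hat\kappa_{h_0}$ has expected error $O_{\varepsilon,d}(1/m)$.*

*Proof.* Partition the unit sphere of the feature space into $Q=Q(\varepsilon,d)$ cells of diameter less than $\sqrt{2\delta}$, where $\delta$ comes from Theorem 5.1. A test graph is classified correctly if its cell contains a training example. If the cells have probabilities $p_i$, the expected error is at most $\sum_ip_i(1-p_i)^m\le Q/m$. □

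## 7 Conclusion

Two is the least WL dimension in which constantly many local rounds distinguish connectivity, triangle-freeness and planarity. Thus the full isomorphism types used by the $k$-disc kernel are not needed for any of the three properties. It remains open to bound $h_0(\varepsilon,d)$ explicitly. We also do not settle whether the same kernel distinguishes every property of planar graphs, since our gluing steps preserve planarity but do not establish isomorphism.
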